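\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{{\cal R}}
\newcommand{\Hc}{{\cal H}}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{col}{Corollary}[section]

\begin{document}
\title{Limits of likelihood ratio tests for randomness with respect to conditional probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the likelihood ratio \(r_n\) of the conditional probabilities of two computable probabilities, at Martin-L\"of random pairs whose parameter is random for both marginals.
In [Takahashi 2013], the ratio is shown to be bounded on blind random sequences, and to classify them, under effectivity assumptions on the ratio.
Without these assumptions we show the following.
(i) If \(h\) is computable from the parameter and \(\sum 1/h(n)<\infty\), then \(r_n=o(h(n))\). A single example shows, at every random parameter, that \(r_n=O(h(n))\) fails for all such \(h\) with \(\sum 1/h(n)=\infty\).
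(ii) Random pairs are still classified by an average of the ratio along the iterated busy beaver numbers of the parameter. In general these numbers cannot be replaced with a sequence computable from the parameter.
(iii) No test that sees only the likelihood ratios can classify: two random pairs with different parameters can have exactly the same ratio for every \(n\), while only one of them is random for the alternative.
\end{abstract}

\section{Introduction}
For computable probabilities \(P\) and \(Q\), the likelihood ratio \(Q/P\) converges along each Martin-L\"of (ML) random sequence of \(P\), and the limit tells whether the sequence is also random for \(Q\).
We ask how much of this remains true for conditional probabilities, which need not be computable.

Our notation is close to that of \cite{T13}.
We write \(\Nb=\{1,2,\ldots\}\), \(S\) for the finite binary strings, and \(\Omega\) for the infinite binary sequences.
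The \(i\)th bit of \(x^\infty\in\Omega\) is \(x_i\), and its prefix of length \(n\) is \(x^n\).
For \(u,v\in S\), \(\Delta(u)\) is the cylinder of \(u\) and \(\Delta(u,v):=\Delta(u)\times\Delta(v)\).
The uniform probabilities on \(\Omega\) and \(\Omega^2\) are \(\mu\) and \(\mu^2\), and logarithms are binary.
A probability \(P\) on \(X\times Y=\Omega^2\) has marginals \(P_X\) and \(P_Y\). We set \(P(u,v):=P(\Delta(u,v))\), \(P(u\vert v):=P(u,v)/P_Y(v)\), and
\[P(u\vert y^\infty):=\lim_{t\to\infty}P(u\vert y^t).\]

For computable \(P\), \(\R^P\) is the set of ML-random points and \(\R^P_{y^\infty}:=\{x^\infty\mid (x^\infty,y^\infty)\in\R^P\}\) is its section.
The set of blind random sequences \cite{KH} w.r.t.~\(P(\cdot\vert y^\infty)\) relative to \(y^\infty\) is denoted by \(\Hc^P_{y^\infty}\).
Thus \(x^\infty\notin\Hc^P_{y^\infty}\) iff \(x^\infty\in\cap_n U_n\) for some sets \(U_n\) that are uniformly effectively open relative to \(y^\infty\) and satisfy \(P(U_n\vert y^\infty)<2^{-n}\).
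A sequence is weakly 2-random relative to \(y^\infty\) if it lies in no \(\mu\)-null \(\Pi^0_2(y^\infty)\) set.

We use three standard facts, see \cite{DH}.
By van Lambalgen's theorem, if \((x^\infty,y^\infty)\in\R^{\mu^2}\) then \(x^\infty\) is \(\mu\)-random relative to \(y^\infty\).
By Solovay's criterion, a point of \(\R^P\) lies in only finitely many members of a uniformly effectively open sequence whose probabilities have a finite sum.
By the Kraft--Chaitin theorem, requests for strings of lengths \(l_1,l_2,\ldots\) with \(\sum 2^{-l_i}\leq 1\) can be served effectively, one at a time, by pairwise incomparable strings.
We also use the next two theorems.

\begin{theorem}[\cite{BM,T08}; see \cite{T11}, Section 4]\label{th-comp}
Let \(P\) and \(Q\) be computable probabilities on \(\Omega\) and \(x^\infty\in\R^P\).
Then \(Q(x^n)/P(x^n)\) has a finite limit, which is positive iff \(x^\infty\in\R^Q\).
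The same holds on \(\Omega^2\) for \(Q(x^n,y^n)/P(x^n,y^n)\).
\end{theorem}

\begin{theorem}[Takahashi \cite{T08,T11}; see also \cite{BST}]\label{th-cond}
Let \(P\) be a computable probability on \(\Omega^2\) and \(y^\infty\in\R^{P_Y}\).
Then \(P(\cdot\vert y^\infty)\) exists and is a probability, and \(\Hc^P_{y^\infty}\subseteq\R^P_{y^\infty}\).
The two sets are equal if \(P(\cdot\vert y^\infty)\) is computable relative to \(y^\infty\).
\end{theorem}

Conditional probabilities may be noncomputable \cite{AFR}, and then the inclusion may be strict \cite{B,BST,T23}.

Let \(P\) and \(Q\) be computable probabilities on \(\Omega^2\), and suppose that
\begin{equation}\label{setting}
y^\infty\in\R^{P_Y}\cap\R^{Q_Y}\text{ and }x^\infty\in\R^P_{y^\infty}.
\end{equation}
Then \(P(x^n\vert y^\infty)>0\) for all \(n\). This follows from Theorem~\ref{th-comp}, since \(y^\infty\) is random for both \(P_Y\) and \(P(x^n,\cdot)/P_X(x^n)\).
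Our subject is the martingale
\[r_n=r_n(x^\infty,y^\infty):=\frac{Q(x^n\vert y^\infty)}{P(x^n\vert y^\infty)}.\]
Again by Theorem~\ref{th-comp}, \(\rho:=\lim_t Q_Y(y^t)/P_Y(y^t)\) is positive and finite, and
\begin{equation}\label{rho}
\lim_{t\to\infty}\frac{Q(x^n,y^t)}{P(x^n,y^t)}=\rho\, r_n.
\end{equation}

The closest earlier results are in \cite{T13}.
There a likelihood ratio is assumed to be approximable, for example in the sense that its logarithm is computable up to an additive constant.
It is then bounded on blind random sequences (\cite{T13}, Corollary 2.1).
If in addition its reciprocal is effectively bounded in probability, it classifies these sequences (\cite{T13}, Theorem 2.3).
For conditional probabilities, the two conclusions say that each \(x^\infty\in\Hc^P_{y^\infty}\) satisfies
\begin{equation}\label{old}
\sup_n r_n<\infty,\qquad\text{and}\qquad x^\infty\in\Hc^Q_{y^\infty}\Leftrightarrow \inf_n r_n>0.
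\end{equation}
Since \(P\) and \(Q\) are computable, one may hope that (\ref{old}) needs no further assumption.
We show that both statements fail, and we find what replaces them.
Theorem~\ref{th-growth} gives the exact criterion for a function computable from \(y^\infty\) to bound the growth of \(r_n\). For example, \(r_n\) can exceed \(n\log n\) infinitely often, but under (\ref{setting}) it is always \(o(n\log^2n)\).
Theorem~\ref{th-test} shows that, under (\ref{setting}), the sequence \((r_n)\) and \(y^\infty\) together determine whether \(x^\infty\in\R^Q_{y^\infty}\).
Theorem~\ref{th-example}, our main example, shows that \((r_n)\) alone determines neither this nor whether \(x^\infty\in\Hc^Q_{y^\infty}\).

Several ideas in the proofs come from earlier work.
Keeping a probability computable by letting it react to an enumeration only at late bits of the parameter is the method of \cite{AFR}, used also in \cite{T13,B}.
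The source of the large values of \(r_n\) is the failure of the \(L^1\) maximal inequality for rectangles, which is classical \cite{Saks}.
The coding in Lemma~\ref{lem-available} is a variant of that of Ku\v{c}era \cite{Ku} and G\'acs \cite{G}, and the proof of Theorem~\ref{th-test} rests on Doob's upcrossing argument.
Summability criteria of the same shape as ours are known for the prefix complexity of random sequences \cite{MY}.
Hutter and Muchnik \cite{HM} constructed a lower semicomputable supermartingale that oscillates on an ML-random sequence; in contrast to \(r_n\), such a supermartingale is always bounded there.

\section{Results}
We begin with the growth of the likelihood ratio.
Throughout, an oracle computation of \(t\) steps reads at most the first \(t\) bits of the oracle.

\begin{theorem}\label{th-growth}
(a) Let \(P\) and \(Q\) be computable probabilities on \(\Omega^2\) and assume (\ref{setting}).
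If \(h:\Nb\to\Nb\) is computable relative to \(y^\infty\) and \(\sum_n 1/h(n)<\infty\), then \(r_n/h(n)\to 0\).\\
(b) Let \(P=\mu^2\). There is a computable probability \(Q\) with uniform marginals such that, for every \(y^\infty\in\Omega\), \(Q(\cdot\vert y^\infty)\) exists and the following holds.
There is \(x^\infty\in\Hc^P_{y^\infty}\cap\Hc^Q_{y^\infty}\), weakly 2-random relative to \(y^\infty\), such that
\[\limsup_n r_n/h(n)=\infty\]
for all \(h:\Nb\to\Nb\) computable relative to \(y^\infty\) with \(\sum_n 1/h(n)=\infty\).
\end{theorem}
Proof)
(a) Fix a rational \(c>\sum_n1/h(n)\) and a machine that computes \(h\) from \(y^\infty\).
With an arbitrary oracle, run this machine on \(1,2,\ldots\) in turn, and abort just before the sum of the reciprocals of the outputs would exceed \(c\).
Let \(w(n,v)\) be the reciprocal of the \(n\)th output if it appears within \(|v|\) steps with oracle \(v\), and \(0\) otherwise.
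Then \(w\) is computable and nondecreasing in \(v\). Its limit satisfies \(\sum_n w(n,v^\infty)\leq c\) for all \(v^\infty\), and \(w(n,y^\infty)=1/h(n)\).

Fix a rational \(\delta>0\). Let \(U_n\) be the union of the \(\Delta(u,v)\) with \(|u|=n\) and
\[w(n,v)Q(u,v)>\delta P(u,v).\]
If we keep only the minimal such \(v\) for each \(u\), we obtain a partition of \(U_n\).
Hence \(P(U_n)\leq\delta^{-1}\int w(n,\cdot)\,dQ_Y\) and \(\sum_nP(U_n)\leq c/\delta\).
The sets \(U_n\) are uniformly effectively open, so \((x^\infty,y^\infty)\notin U_n\) for all large \(n\).
For these \(n\), (\ref{rho}) gives \(\rho r_n\leq\delta h(n)\). Since \(\delta\) is arbitrary, (a) follows.

(b) Consider a procedure that reads one bit of \(y^\infty\) at each step. Just before reading \(y_t\), it may {\it copy} a position \(i\) that it has not copied before; we then put \(b_i:=y_t\).
The procedure defines a computable probability \(Q'\) as follows. Draw \(x^\infty\) from \(\mu\). Let \(y_t:=x_i\) if \(i\) is copied at step \(t\), and let \(y_t\) be a new fair bit if nothing is copied.
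By induction on \(t\), \(y^t\) is uniform, and given \(y^t\) the sequence \(x^\infty\) is uniform subject to \(x_i=b_i\) at the positions copied so far.
Thus \(Q'\) has uniform marginals. If, along \(y^\infty\), exactly \(k\) positions \(i\leq n\) are ever copied, then
\begin{equation}\label{copy}
Q'(x^n\vert y^\infty)=
\begin{cases}
2^{k-n}&\text{if }x_i=b_i\text{ at these }k\text{ positions,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}

Enumerate all triples \((h,C,d)\), where \(h\) is an oracle machine, \(C\subseteq\Omega\) is given by an index as an effectively closed set relative to the oracle, and \(d\in\Nb\).
For the \(j\)th triple, set
\[\ell(n):=\lceil\log(2^{j+1}d\,h(n))\rceil\text{ and }J_n:=(n-\ell(n),n],\]
and let \(Q_j\) be defined by the following procedure.
Search for a finite set \(I\subseteq\{n>d\mid\ell(n)\leq n\}\) such that \(s:=\sum_{n\in I}2^{-\ell(n)}>6d\).
If one is found, visit its elements in nonincreasing order of \(n-\ell(n)\).
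On visiting \(n\), copy the positions of \(J_n\) that are not yet copied, and set
\[A_n:=\{x^\infty\mid x_i=b_i\text{ for all }i\in J_n\}.\]
Go on to the next element only when the enumeration of the complement of \(C\) shows that \(\mu(C\cap A_n)<1/(2d|I|)\).

Let \(Q:=\frac12\mu^2+\sum_{j\geq1}2^{-j-1}Q_j\). This is a computable probability with uniform marginals.
Its conditional probabilities are the corresponding mixtures of (\ref{copy}). So they exist everywhere, and \(Q(\cdot\vert y^\infty)\geq\mu/2\).

Fix \(y^\infty\) and a triple such that \(h\) is total, \(\sum_n1/h(n)=\infty\), and \(\mu(C)\geq1/d\).
The series \(\sum_n2^{-\ell(n)}\) diverges, and its terms with \(\ell(n)>n\) add up to at most \(1\). Hence \(I\) is found.
We claim that the procedure waits forever at some \(n\in I\).
Suppose not. Then all \(A_n\), \(n\in I\), are defined.
Let \(n<m\) be in \(I\). If \(J_n\cap J_m=\emptyset\), then \(A_n\) and \(A_m\) are independent under \(\mu\).
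Otherwise \((n,m]\subseteq J_m\), and \(\mu(A_n\cap A_m)\leq2^{n-m}\mu(A_n)\).
So the number of \(n\in I\) with \(x^\infty\in A_n\) has mean \(s\) and variance at most \(3s\). By Chebyshev's inequality,
\[\mu(C)\leq\frac3s+\sum_{n\in I}\mu(C\cap A_n)<\frac1d,\]
which is a contradiction.

Let \(n\) be the element at which the procedure waits forever. Then \(n>d\) and \(\mu(C\cap A_n)>0\).
By the order of the visits, the copied positions up to \(n\) are exactly those of \(J_n\). From (\ref{copy}), for \(x^\infty\in A_n\) and \(m\geq n\),
\begin{equation}\label{high}
r_m\geq2^{-j-1}2^{\ell(n)}\geq d\,h(n)\quad\text{if }(n,m]\cap\bigcup_{n'\in I}J_{n'}=\emptyset.
\end{equation}
In particular \(r_n\geq d\,h(n)\).

Starting from \(C=\Omega\), we now build a decreasing sequence of sets of positive measure, each effectively closed relative to \(y^\infty\). We treat the following countably many requirements one by one.
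For each \(h\) as in the statement and each \(d_0\in\Nb\), take \(d\geq\max(d_0,1/\mu(C))\) and replace \(C\) with the set \(C\cap A_n\) obtained from \((h,C,d)\).
For each null \(\Pi^0_2(y^\infty)\) set, remove from \(C\) a \(\Sigma^0_1(y^\infty)\) superset of it of measure less than \(\mu(C)\).
By compactness some \(x^\infty\) belongs to all the sets \(C\).
It is weakly 2-random relative to \(y^\infty\) and has the required growth.
In particular \(x^\infty\in\Hc^P_{y^\infty}\), and \(Q(\cdot\vert y^\infty)\geq\mu/2\) gives \(\Hc^P_{y^\infty}\subseteq\Hc^Q_{y^\infty}\).
\qed

Part (b) refutes the first statement of (\ref{old}) at every parameter. If we exchange \(P\) and \(Q\), it refutes the second one.

\subsection{Likelihood ratio test for conditional probabilities}
The misleading values of \(r_n\) turn out to be rare along a suitable subsequence.
Let \(\Phi_1,\Phi_2,\ldots\) be an effective enumeration of the oracle machines.
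Given \(y^\infty\), let \(T(n)\) be the maximum of \(n+1\) and the running times of the halting computations \(\Phi_e^{y^\infty}(u)\) with \(e\leq n\) and \(|u|\leq n\).
The {\it iterated busy beaver numbers} of \(y^\infty\) are
\[n_1:=1,\qquad n_{j+1}:=T(n_j).\]
They are computable from the jump of \(y^\infty\), and they do not depend on \(P\) or \(Q\).

\begin{theorem}\label{th-test}
Let \(P\) and \(Q\) be computable probabilities on \(\Omega^2\), let \(y^\infty\in\R^{P_Y}\cap\R^{Q_Y}\), and let \((n_j)\) be the iterated busy beaver numbers of \(y^\infty\). Then
\[
\R^P_{y^\infty}\cap\R^Q_{y^\infty}=\R^P_{y^\infty}\cap\Big\{x^\infty\ \Big\vert\ 0<\inf_J\frac1J\sum_{j=1}^J\min(1,r_{n_j})\Big\}.
\]
On \(\R^P_{y^\infty}\smallsetminus\R^Q_{y^\infty}\) the averages converge to \(0\).
\end{theorem}
Proof)
Define \(\nu(j,y^t)\) in the same way as \(n_j\), but count only the computations that halt within \(t\) steps.
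The function \(\nu\) is computable. For every oracle it is nondecreasing in \(t\), and \(\nu(j,y^t)=n_j\) for \(t\geq n_j\).

Fix \(x^\infty\in\R^P_{y^\infty}\), and fix rationals \(0<\theta<1\) and \(0<\alpha<\gamma\) with \((\alpha/\gamma)^\theta\leq1/4\).
Since \(P\) and \(Q\) are computable, there are partial computable predicates Low and High, defined on the rectangles \(R=\Delta(u,v)\) with \(P(R)>0\), such that
\begin{align*}
Q(R)<\tfrac\alpha2P(R)&\ \Rightarrow\ \text{Low}(R)\ \Rightarrow\ Q(R)<\alpha P(R),\\
Q(R)>2\gamma P(R)&\ \Rightarrow\ \text{High}(R)\ \Rightarrow\ Q(R)>\gamma P(R).
\end{align*}
Let \(\pi\) be one of these predicates and \(\pi'\) the other.
We claim that if \(\pi\) holds for \(\Delta(x^s,y^s)\) for all \(s\geq s_0\), then
\[G:=\{j\mid\pi'\text{ holds for }\Delta(x^{n_j},y^t)\text{ for some }t\geq n_j\}\]
has upper density at most \(\theta\).

For \(j\in G\), the least such \(t\) is found by a fixed machine with oracle \(y^\infty\) and input \(x^{n_j}\), and this machine reads \(y^t\).
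Hence \(t\leq n_{j+1}\) if \(j\) is large.
After removing finitely many elements of \(G\), we may assume that this bound and \(n_j\geq s_0\) hold for all \(j\in G\).

For a finite set \(A=\{j_1<\cdots<j_k\}\), consider the following procedure on an arbitrary pair \((u^\infty,v^\infty)\).
It starts with \(s=s_0\) and has \(k\) rounds.
In round \(i\) it first reads \((u^s,v^s)\), and it fails unless \(\pi\) holds for \(\Delta(u^s,v^s)\).
Then, for \(t=s,s+1,\ldots\), it reads \(v^t\) and \(u^m\), where
\[m=\max\big(s,\min(t,\nu(j_i,v^t))\big),\]
and evaluates \(\pi'\) on \(\Delta(u^m,v^t)\).
As soon as \(\pi'\) holds, it sets \(s:=t\) and ends the round.
Let \(V_A\) be the set of pairs on which all rounds end. It is effectively open uniformly in \(A\).

A complete run passes \(2k\) checks, alternately of \(\pi\) and of \(\pi'\).
The rectangle that has been read can only shrink during a run, and it determines the run up to that moment.
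So the rectangles at which the \(l\)th check is passed are pairwise disjoint, and their unions \(W_l\) satisfy \(W_1\supseteq\cdots\supseteq W_{2k}=V_A\).
If the \(l\)th check is Low and the next is High, then
\[\gamma P(W_{l+1})\leq Q(W_{l+1})\leq Q(W_l)\leq\alpha P(W_l).\]
This occurs at least \(k-1\) times, so \(P(V_A)\leq(\alpha/\gamma)^{k-1}\).
Let \(U_J\) be the union of the \(V_A\) with \(A\subseteq\{1,\ldots,J\}\) and \(|A|\geq\theta J\). Then
\[P(U_J)\leq2^J(\alpha/\gamma)^{\theta J-1}\leq(\gamma/\alpha)2^{-J},\]
and \((x^\infty,y^\infty)\) lies in only finitely many \(U_J\).

On the other hand, \((x^\infty,y^\infty)\in V_A\) for every finite \(A\subseteq G\).
Indeed, if round \(i\) starts with \(s\leq n_{j_i}\), then \(m=n_{j_i}\) for all \(t\geq n_{j_i}\), and the round ends with \(t\leq n_{j_i+1}\).
The next round therefore starts with \(s\leq n_{j_{i+1}}\). This proves the claim.

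By Theorem~\ref{th-comp}, \(F:=\lim_sQ(x^s,y^s)/P(x^s,y^s)\) exists, and \(F>0\) iff \(x^\infty\in\R^Q_{y^\infty}\).
Suppose that \(F=0\). Take any \(\theta\) and \(\gamma\), a sufficiently small \(\alpha\), and \(\pi=\text{Low}\).
By (\ref{rho}), \(G\) contains all \(j\) with \(\rho r_{n_j}>2\gamma\).
So the upper limit of the averages is at most \(\theta+2\gamma/\rho\), and hence they converge to \(0\).

Suppose that \(F>0\). Take \(\theta=1/2\), \(\gamma<F/2\), \(\alpha=\gamma/16\), and \(\pi=\text{High}\).
Now \(G\) contains all \(j\) with \(\rho r_{n_j}<\alpha/2\), so the lower limit of the averages is positive.
Each average is positive too, since \(x^\infty\in\R^Q_{y^\infty}\) implies \(Q(x^n\vert y^\infty)>0\) for all \(n\).
\qed

Theorem~\ref{th-test} is a statement about sections. It classifies the blind random sets at those parameters where they coincide with the sections.
The subsequence in it cannot be made effective.

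\begin{col}\label{col-seq}
There are computable probabilities \(P\) and \(Q\) with uniform marginals such that, for every \(y^\infty\in\R^\mu\), some \(x^\infty\in\R^P_{y^\infty}\cap\R^Q_{y^\infty}\) satisfies
\[\inf_J\frac1J\sum_{j=1}^J\min(1,r_{m_j})=0\]
for all strictly increasing sequences \((m_j)\) computable relative to \(y^\infty\).
\end{col}
Proof)
Take the probabilities and the point \(x^\infty\) of Theorem~\ref{th-growth} (b), and exchange \(P\) and \(Q\). By Theorem~\ref{th-cond}, \(x^\infty\) is in both sections.
Given \((m_j)\), let \(t_1:=1\) and \(t_{i+1}:=t_i+m_{t_i^2}\).
Let \(h(n):=1\) if \(n\) is one of the \(t_i\), and \(h(n):=2^n\) otherwise.
Consider a triple \((h,C,d)\) used in the construction of \(x^\infty\), with its set \(I\) and its final element \(n>d\).
The condition \(\ell(n')\leq n'\) for \(n'\in I\) forces \(I\subseteq\{t_1,t_2,\ldots\}\). So \(\ell\) is constant on \(I\), with value at most \(n\).
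Hence \((n,m_{n^2}]\) meets no \(J_{n'}\) with \(n'\in I\).
After the exchange, (\ref{high}) gives \(r_{m_j}\leq1/d\) for \(n\leq j\leq n^2\).
The average for \(J=n^2\) is thus at most \(2/d\), and \(d\) is arbitrarily large.
\qed

\subsection{Example}
Finally we show that a test must use more than the likelihood ratios, however noneffective it is allowed to be.

\begin{theorem}\label{th-example}
There are computable probabilities \(P\) and \(Q\) on \(\Omega^2\) with uniform marginals, and pairs \((x^\infty,y^\infty),(\bar x^\infty,\bar y^\infty)\in\R^{\mu^2}\), such that\\
(a) \(r_n(x^\infty,y^\infty)=r_n(\bar x^\infty,\bar y^\infty)\) for all \(n\),\\
(b) \(x^\infty\in\Hc^P_{y^\infty}\) and \(x^\infty\in\Hc^Q_{y^\infty}\), and\\
(c) \(\bar x^\infty\in\Hc^P_{\bar y^\infty}\) and \(\bar x^\infty\notin\R^Q_{\bar y^\infty}\).
\end{theorem}

By Theorem~\ref{th-cond}, the two pairs are classified differently both by the sections and by blind randomness.
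By Theorem~\ref{th-test}, any such example must have \(y^\infty\ne\bar y^\infty\).

The common sequence of ratios will alternate between values of order \(1\) and values that tend to \(0\).
The low values are misleading for the first pair, and the high values are misleading for the second.
We cannot prescribe the intervals on which a random pair is misled. Lemma~\ref{lem-available} leaves enough freedom to make the intervals of the two pairs fit together.

First we fix the shape of the transitions.
For \(k\in\Nb\), let \(\eta_k:=1/2\) if \(k\) is odd and \(\eta_k:=2^{-k}\) if \(k\) is even. Set
\[c_{-1}=c_0:=1,\qquad c_k:=(1-\eta_k)c_{k-2},\qquad g_k(w):=c_{k-2}(1-\eta_k+\eta_kw).\]
Then \(c_k=2^{-(k+1)/2}\) for odd \(k\), and \(c_k\geq2/3\) for even \(k\).
Define \(\kappa_k\) by \(g_k(\kappa_k)=1/c_{k-1}\), so that \(\kappa_1=1\) and \(\kappa_k>1\) for \(k\geq2\).
Let \(\ell_k:=\lceil\log\kappa_k\rceil\) and \(L_k:=\ell_k+\ell_{k+1}\geq1\).
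Define rationals \(w_{k,0},\ldots,w_{k,L_k}\) by \(w_{k,s}:=\min(2^s,\kappa_k)\) for \(0\leq s\leq\ell_k\), and
\begin{equation}\label{match}
g_k(w_{k,\ell_k+s})\,g_{k+1}(w_{k+1,s})=1\quad\text{for }0\leq s\leq\ell_{k+1}.
\end{equation}
The two definitions of \(w_{k,\ell_k}\) agree, since \(g_{k+1}(1)=c_{k-1}\).
The sequence rises from \(1\) to \(\kappa_k\) and then decreases strictly. It ends at \(w_{k,L_k}=0\), since \(g_{k+1}(\kappa_{k+1})=1/c_k=1/g_k(0)\). Hence
\[\beta_{k,s}:=w_{k,s}/w_{k,s-1}\in[0,2]\quad\text{for }1\leq s\leq L_k.\]
Let \(N_k\) be the least number with \((1-2^{-L_k})^{N_k}\leq2^{-k-2}\).

A {\it \(k\)-pair} is \((a,b)\in\Nb^2\) with \(a+\ell_k\leq b\). Its {\it window} is the set of \(L_k\) positions \((a,a+\ell_k]\cup(b,b+\ell_{k+1}]\).
A {\it \(k\)-list} is a sequence of \(N_k\) such pairs that runs from right to left, i.e., \(b'+\ell_{k+1}\leq a\) whenever \((a',b')\) follows \((a,b)\).

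Fix an effectively closed set \(C\subseteq\R^{\mu^2}\) with \(\mu^2(C)\geq1/2\).
The {\it density} of a nonempty clopen set \(A\) is \(\mu^2(C\cap A)/\mu^2(A)\); it is upper semicomputable uniformly in \(A\).
Split the coordinates of \(y^\infty\) computably into infinite {\it columns} \(0,1,2,\ldots\).

We make two separate constructions, one with odd levels and one with even levels.
Each enumerates a tree of clopen subsets of \(\Omega^2\), in which {\it nodes} and {\it cells} alternate.
Every node \(A\) has a {\it bound} \(e(A)\), and it depends on \(x^\infty\) only through \(x^{e(A)}\).
A node of level \(k\) is {\it good} if its density is at least \(2^{-k-2}\). If a node is not good, we eventually see this.
The root is the good node \(\Omega^2\), with bound \(0\) and level \(-1\) or \(0\).
The rules are as follows.
\begin{enumerate}
\item
A node \(A\) of level \(k-2\) enumerates the \(k\)-lists whose entries exceed \(e(A)\).
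For the \(i\)th list it requests a string of length \(i+k+1\).
The requests of \(A\) are served by the Kraft--Chaitin theorem, except that a request that would raise their total weight above \(1\) is ignored.
A string \(p\) obtained for a list gives a cell of level \(k\) with that list,
\[B:=\{(x^\infty,y^\infty)\in A\mid\text{column }k\text{ of }y^\infty\text{ begins with }p\}.\]
\item
A cell \(B\) of level \(k\) {\it tries} the pairs of its list in order.
To try a pair with window \(p_1<\cdots<p_{L_k}\), it chooses distinct coordinates \(t_1,\ldots,t_{L_k}\) in column \(0\), never chosen before and larger than the current stage.
A point {\it hits} the pair if \(x_{p_s}=y_{t_s}\) for all \(s\).
The points of \(B\) that hit this pair, and no earlier pair of \(B\), form a new node of level \(k\).
Its bound is the largest position in the windows of the list.
\item
The cell tries its next pair only after the last node it created is seen not to be good.
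If all its \(N_k\) nodes are seen not to be good, the cell is {\it dead}, and its parent repeats the request for the same list with the same length.
\end{enumerate}
These processes are dovetailed, with at most one action at each stage \(t=1,2,\ldots\).
The children of a node or a cell are disjoint subsets of it.
A node of level \(k-2\) does not depend on column \(k\), so the cell given by \(p\) occupies the fraction \(2^{-|p|}\) of its parent.
Inside a cell, the hits of its pairs are independent events of probability \(2^{-L_k}\), because they use new coordinates.

We say that \((a,b)\) is {\it available} for a node \(A\) if some cell of \(A\) tries \((a,b)\) and the resulting node is good.

\begin{lemma}\label{lem-available}
Let \(A\) be a good node and let \(Z\subseteq\Nb\) be infinite.
There is \(a\in Z\) such that \((a,b)\) is available for \(A\) for infinitely many \(b\in Z\).
\end{lemma}
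Proof)
Let \(A\) have level \(k-2\), and put \(q:=2^{-k}\). The density of \(A\) is at least \(q\).
In a dead cell of \(A\), each node has density less than \(q/4\), and the points outside the nodes occupy at most the fraction \(q/4\).
So the cell has density at most \(q/2\).
If dead cells occupy the fraction \(\delta\) of \(A\), it follows that \(q\leq q/2+(1-\delta)\), i.e., \(\delta\leq1-q/2\).

At any moment, each list has at most one request that has not led to a dead cell.
The total weight of the requests is therefore at most \(\delta+\sum_{i\geq1}2^{-i-k-1}\leq1\).
So no request of \(A\) is ignored, and each list is requested only finitely often.
The last cell with a given list never dies, and hence it creates a good node.
Thus every \(k\)-list with entries above \(e(A)\) contains an available pair.

If the lemma were false, then for each \(a\in Z\) the pair \((a,b)\) would be unavailable for all large \(b\in Z\).
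We could then choose, from left to right, \(N_k\) unavailable pairs that form a \(k\)-list with entries above \(e(A)\). This is a contradiction.
\qed

Next we attach a probability to each construction.
When a cell \(B\) of level \(k\) tries a pair, it places a {\it bet} at each position \(p_s\) of the window.
This bet is the function on \(\Omega^2\) that equals \(\beta_{k,s}\) if \(x_{p_s}=y_{t_s}\), and \(2-\beta_{k,s}\) otherwise.
For \(0\leq n\leq\infty\), let \(\Pi_{B,n,t}\) be the product of the bets that \(B\) has placed by stage \(t\) at positions up to \(n\).
Writing \(k(B)\) for the level of \(B\), set
\[D_{n,t}(z):=\prod_{\text{cells }B\ni z}\big(1-\eta_{k(B)}+\eta_{k(B)}\Pi_{B,n,t}(z)\big),\qquad z\in\Omega^2.\]
Only finitely many cells have placed bets by stage \(t\), and the other factors equal \(1\).

\begin{lemma}\label{lem-measure}
There is a computable probability \(M\) with uniform marginals such that
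\begin{equation}\label{def-M}
M(u,v)=\int_{\Delta(u,v)}D_{\infty,t}\,d\mu^2=\int_{\Delta(u,v)}D_{|u|,t}\,d\mu^2\quad\text{for all }t\geq|v|.
\end{equation}
If a node \(A\) is created at stage \(t\), then \(M(A)=\int_AD_{\infty,t}\,d\mu^2\).
\end{lemma}
Proof)
Suppose that a pair is tried at stage \(t+1\).
No earlier node, cell or bet depends on the newly chosen coordinates, and each new bet has mean \(1\) over its own coordinate.
So the mean of \(D_{\infty,t+1}\) over these coordinates is \(D_{\infty,t}\).
The coordinates exceed \(t\), and \(D_{\infty,0}=1\).
Hence the first integral in (\ref{def-M}) is independent of \(t\geq|v|\), and it defines a computable probability with \(M_X=\mu\).
The same argument gives the formula for \(M(A)\).

Now fix \(t\) and \(y^\infty\).
A cell of a node \(A\) depends on \(x^\infty\) only through \(x^{e(A)}\), and its bets are at positions above \(e(A)\).
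So each factor of \(D_{n,t}\), taken to be \(1\) outside its cell, is a function of \(x^n\).
The cells that contain a given point form a chain in the tree, and their windows are disjoint.
Hence, given \(x^n\), at most one factor changes from \(D_{n,t}\) to \(D_{n+1,t}\).
That factor is an affine function of a single new bet, which has mean \(1\) over \(x_{n+1}\).
Thus \((D_{n,t})_n\) is a \(\mu\)-martingale, which starts at \(1\) and is eventually equal to \(D_{\infty,t}\).
This gives the second equality in (\ref{def-M}), and also \(M_Y=\mu\).
\qed

We denote the probabilities of the two constructions by \(M^{\rm odd}\) and \(M^{\rm even}\).

\medskip\noindent
Proof of Theorem~\ref{th-example})
Let \(A_{-1}\) and \(A_0\) be the two roots.
We choose numbers \(a_k\) and good nodes \(A_k\) of level \(k\), such that \(A_k\) is created when a cell \(B_k\) of \(A_{k-2}\) tries \((a_k,a_{k+1})\).
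By Lemma~\ref{lem-available}, there are \(a_1\) and an infinite set \(Z_1\) such that \((a_1,b)\) is available for \(A_{-1}\) for all \(b\in Z_1\).
Suppose that \(A_{k-2}\) and \(A_{k-1}\) are chosen, and that \((a_k,b)\) is available for \(A_{k-2}\) for all \(b\) in an infinite set \(Z_k\).
Apply the lemma to \(A_{k-1}\) and \(Z_k\).
We obtain \(a_{k+1}\in Z_k\) and an infinite set \(Z_{k+1}\) such that \((a_{k+1},b)\) is available for \(A_{k-1}\) for all \(b\in Z_{k+1}\).
Since \(a_{k+1}\in Z_k\), we can choose \(B_k\) and \(A_k\) as required.

The nodes \(A_k\) of each parity are nested clopen sets that meet \(C\). By compactness there are
\[z^{\rm odd}\in C\cap\bigcap_{k\text{ odd}}A_k\quad\text{and}\quad z^{\rm even}\in C\cap\bigcap_{k\text{ even}}A_k.\]

We compute the conditional probabilities at these points.
Let \(\sigma_k(n)\) be the number of positions up to \(n\) in the window of the \(k\)-pair \((a_k,a_{k+1})\).
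Since \(A_k\) is good, this is the last pair that \(B_k\) tries.
From the stage at which \(A_k\) is created, we have
\begin{equation}\label{value}
\Pi_{B_k,n,t}=w_{k,\sigma_k(n)}\quad\text{on }A_k.
\end{equation}
Indeed, the bets of the last pair give this value. The bets of the earlier pairs lie to the right of its window, where the product is already \(w_{k,L_k}=0\).
Set
\[F^{\rm odd}_n:=\prod_{k\text{ odd}}(1-\eta_k+\eta_kw_{k,\sigma_k(n)}),\]
and define \(F^{\rm even}_n\) likewise. Since \(a_k\to\infty\), all but finitely many factors equal \(1\).

Fix a parity and omit it from the notation. Write \(z=(u^\infty,v^\infty)\).
Given \(n\), take \(k\) of this parity with \(a_k\geq n\).
A cell that meets \(A_k\) is either one of \(B_k,B_{k-2},\ldots\) or a descendant of \(A_k\), and the descendants bet only above \(n\).
So, by (\ref{value}), \(D_{n,t}=F_n\) on \(A_k\) for all large \(t\).
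For large \(t\) we also have \(\{u^\infty\}\times\Delta(v^t)\subseteq A_k\).
Since \(D_{n,t}\) depends on the first coordinate only through its first \(n\) bits, \(D_{n,t}=F_n\) on \(\Delta(u^n,v^t)\). From (\ref{def-M}),
\begin{equation}\label{cond-M}
M(u^n\vert v^\infty)=2^{-n}F_n.
\end{equation}

Next we show that
\begin{equation}\label{product}
F^{\rm odd}_nF^{\rm even}_n=1\quad\text{for all }n.
\end{equation}
For \(n\leq a_2\) all the factors equal \(1\), since \(\ell_1=0\).
Let \(a_k\leq n\leq a_{k+1}\) with \(k\geq2\), and put \(s:=\min(n-a_k,\ell_k)\).
Then \(\sigma_k(n)=s\) and \(\sigma_{k-1}(n)=\ell_{k-1}+s\). Moreover \(\sigma_j(n)=L_j\) for \(j\leq k-2\), and \(\sigma_j(n)=0\) for \(j>k\).
So the two products are \(g_k(w_{k,s})\) and \(g_{k-1}(w_{k-1,\ell_{k-1}+s})\), and (\ref{product}) follows from (\ref{match}).

The point \(z^{\rm odd}\) is not random w.r.t.~\(M^{\rm odd}\).
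To see this, let \(k\) be odd and let \(t\) be the stage at which \(A_k\) is created.
At that stage \(A_k\) has no descendants, so (\ref{value}) gives \(D_{\infty,t}=c_k\) on \(A_k\).
By Lemma~\ref{lem-measure}, \(M^{\rm odd}(A_k)=c_k\mu^2(A_k)\).
Let \(U_k\) be the union of the nodes \(A\) of level \(k\) with \(M^{\rm odd}(A)<2c_k\mu^2(A)\).
These sets are uniformly effectively open and contain \(z^{\rm odd}\).
The nodes of one level are disjoint, so \(M^{\rm odd}(U_k)\leq2c_k=2^{-(k-1)/2}\). Solovay's criterion applies.

Now let the first bit of the parameter select the construction:
\begin{align*}
P(u,0v)&:=\tfrac12M^{\rm even}(u,v),&P(u,1v)&:=\tfrac12\mu^2(u,v),\\
Q(u,0v)&:=\tfrac12\mu^2(u,v),&Q(u,1v)&:=\tfrac12M^{\rm odd}(u,v).
\end{align*}
Then \(P\) and \(Q\) are computable and have uniform marginals.
Let \((x^\infty,y^\infty)\) be \(z^{\rm even}\) with \(0\) prefixed to its second coordinate, and let \((\bar x^\infty,\bar y^\infty)\) be \(z^{\rm odd}\) with \(1\) prefixed to its second coordinate.
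Both pairs are in \(\R^{\mu^2}\). From (\ref{cond-M}) and (\ref{product}),
\[r_n(x^\infty,y^\infty)=1/F^{\rm even}_n=F^{\rm odd}_n=r_n(\bar x^\infty,\bar y^\infty),\]
which is (a).

By van Lambalgen's theorem, \(x^\infty\) and \(\bar x^\infty\) are \(\mu\)-random relative to \(y^\infty\) and \(\bar y^\infty\), respectively.
We have \(Q(\cdot\vert y^\infty)=P(\cdot\vert\bar y^\infty)=\mu\).
In the even construction \(D_{\infty,t}\geq\prod_{k\text{ even}}(1-\eta_k)\geq2/3\), so \(P(\cdot\vert y^\infty)\geq\frac23\mu\).
This proves (b) and the first half of (c). The second half holds because \(z^{\rm odd}\) is not random w.r.t.~\(M^{\rm odd}\).
\qed

\end{document}
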